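# Kullback–Leibler delay for spreading faults in coupled systems: a recurrence criterion on transitive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest detection of a fault that starts at one of $N$ sensors of a bounded-degree network and spreads along the edges, at bounded speed but otherwise arbitrarily. The observations are Itô processes that may be coupled through the entire past of all sensors. Their signal energy is assumed to grow at a rate bounded above and away from zero. Delay is measured by the worst-case Kullback–Leibler divergence accumulated by all affected sensors, and the mean time to a false alarm must be at least $\gamma$. Let $L=\log(N\gamma)$, and suppose that $\gamma\to\infty$ with $\gamma\ge L^7$. We bound the excess of the minimax delay over $L$, from both sides, in terms of the number of growth histories that the network admits. On an infinite vertex-transitive network it follows that the minimax delay is asymptotic to $L$ if and only if the simple random walk is recurrent. The excess has order $\sqrt L$ on the line, $\sqrt L\log L$ on other such networks of linear growth, $L\log\log L/\log L$ under quadratic growth, and $L$ in the transient case. A recursive rule attains the two middle orders.

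**Keywords: Kullback–Leibler divergence, quickest detection, coupled systems, volume growth, recurrence**

## I. INTRODUCTION

This paper concerns the detection of a fault that reaches different sensors at different times. Consider a beam, a plate or a solid body fitted with many vibration sensors. A fault appears in one element and passes to adjacent elements by an unknown route. Each sensor records noise until the fault arrives, and afterwards it also records a signal that may depend on the motion of the whole structure. The cost of a late alarm is the total signal energy that has gone unnoticed. We ask whether a fault that can spread is more costly to detect than one that stays in place.

Hadjiliadis, Schaefer and Poor [1] modeled such systems by coupled Itô processes with different change points. They used an extension of the Kullback–Leibler criterion of Moustakides [2], which is a worst-case criterion in the sense of Lorden [3]. For a fixed number $N$ of sensors with equal signals, they found that the minimum of $N$ CUSUMs has delay $\log(N\gamma)-1+o(1)$; see also [4]. The worst case in their analysis is a fault that never spreads.

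Propagation has been studied under Markov models in [5], [6]. Without such models, first-order optimal rules were given by Mei [7] and, for events spreading along the edges of a graph, by Zou, Veeravalli, Li and Towsley [8]. These optimality results keep the network fixed as $\gamma\to\infty$, and its geometry does not enter the leading term. Sridhar and Poor [9] treat large trees and lattices, but their problem is to locate the source of a cascade whose dynamics are known. Dimension and metric entropy are known to matter in the fixed-sample detection of paths and clusters [10], [11].

Here the network may be infinite and the route of the fault is arbitrary. We assume bounded degree, a single origin, a bounded speed of propagation, and two-sided bounds on the growth of signal energy. When $N$ is at most $\exp(\gamma^{1/7})/\gamma$, we show that the cost of spreading is governed by a counting function of the graph. On infinite vertex-transitive networks, this cost is negligible relative to $\log(N\gamma)$ exactly when the network is recurrent. Thus it is negligible for beams and plates, whereas in a solid every stopping rule loses a constant factor. The classification does not depend on the speed bound, on the signal strength or on the coupling. To our knowledge, neither the dichotomy nor the rates were known, even for constant drifts.

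The next section gives the model and the results. Section III lists the questions left open, and the Appendix contains the proofs of the lemmas and of Theorem 3.

## II. FORMULATIONS & RESULTS

The sensors are the vertices of a connected graph $G$, finite or infinite, with vertex set $V$ and degrees at most $\Delta\ge2$. We write $B(x,r)$ for the closed ball of radius $r$ about $x$. A set $S\subset V$ of $N<\infty$ sensors contains the origin of the fault. If $G$ is finite, one may take $S=V$.

On $\Omega=C[0,\infty)^V$, let $\{\mathcal F_t\}$ be the filtration generated by all coordinate processes $Z^x$. As in [1], the observations satisfy

$$dZ^x_t=\mathbf 1_{\{t>\tau_x\}}\,\alpha^x_t\,dt+dw^x_t,\qquad x\in V, \tag{1}$$

where the $w^x$ are independent standard Brownian motions. The $\alpha^x$ are known progressively measurable processes. They may depend on the past of every sensor, and they need not be equal. Put

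$$A^x_t=\frac12\int_0^t(\alpha^x_s)^2ds,\qquad u^x_t=\int_0^t\alpha^x_s\,dZ^x_s-A^x_t .$$

We assume throughout that there are constants $a,b>0$ such that, on every path and for all $x$ and $0\le s\le t$,

$$a(t-s)-b\;\le\;A^x_t-A^x_s\;\le\;b(t-s+1). \tag{2}$$

This covers constant drifts and coupled oscillations such as $\alpha^x_t=\big(2+\tanh\sum_{y\sim x}Z^y_t\big)\sin t$. It excludes unbounded linear feedback.

Time is measured in units of the least time that the fault needs to cross an edge. A *cascade* is a vector $\tau\in[0,\infty]^V$ with an origin $o\in S$, such that $\tau_o<\infty$ and

$$\text{every }x\ne o\text{ with }\tau_x<\infty\text{ has a neighbor }y\text{ with }\tau_y\le\tau_x-1. \tag{3}$$

The first change point is then $\tilde\tau=\tau_o$, and only finitely many sensors have changed by any finite time. Let $P_\infty$ be the law with no change. By (2) and Girsanov's theorem, the law $P_\tau$ of (1) has density $\Lambda^\tau_t$ on $\mathcal F_t$ with respect to $P_\infty$. This density and the accumulated signal energy are

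$$\Lambda^\tau_t=\exp\sum_x\big(u^x_t-u^x_{t\wedge\tau_x}\big),\qquad K^\tau_t=\sum_x\big(A^x_t-A^x_{t\wedge\tau_x}\big). \tag{4}$$

For a bounded stopping time $\sigma$, the Kullback–Leibler divergence is

$$E_\tau\{\log\Lambda^\tau_\sigma\mid\mathcal F_{\tilde\tau}\}=E_\tau\{K^\tau_\sigma\mid\mathcal F_{\tilde\tau}\}. \tag{5}$$

Taking the supremum over all cascades, we are led to the problem

$$J(T)=\sup_\tau\operatorname{ess\,sup}E_\tau\{K^\tau_T\mid\mathcal F_{\tilde\tau}\},\qquad J^*(\gamma)=\inf\{J(T):E_\infty\{T\}\ge\gamma\}. \tag{6}$$

For a constant drift $\mu$ we have $K^\tau_T=\frac{\mu^2}{2}\sum_x(T-\tau_x)^+$, so $J$ measures the total sensor-time of undetected fault. In [1] the divergence (5) is divided by $N$, and the analysis is carried out for a version that counts every sensor's energy from $\tilde\tau$. We keep the divergence itself, so that a sensor contributes only once the fault has reached it. Our benchmark is

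$$L=\log(N\gamma).$$

To describe the cost of spreading, we record how long each sensor has been affected. A *history rooted at $o$* is a finitely supported function $\theta:V\to\{0,1,2,\dots\}$ with $\theta(o)\ge1$, such that every $x\ne o$ in its support has a neighbor $y$ with $\theta(y)>\theta(x)$. We call $\theta(x)$ the *age* of $x$. The *weight* of $\theta$ is $|\theta|=\sum_x\theta(x)$, and its *size* $k(\theta)$ is the cardinality of its support. Let $\nu_o(\ell,k)$ be the number of histories rooted at $o$ with weight $\ell$ and size $k$. For real $\ell\ge1$ define

$$H_o(\ell)=\log\#\{\theta\text{ rooted at }o:|\theta|\le\ell\},\qquad \underline H=\min_{o\in S}H_o,\qquad\overline H=\max_{o\in S}H_o .$$

For an integer $n\ge\max\theta$, the log-likelihood ratio of $\theta$ at time $n$ is

$$U_n(\theta)=\sum_x\big(u^x_n-u^x_{n-\theta(x)}\big).$$

In the spirit of minimum description length [12], we assign to a history rooted at $o$ the penalty

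$$p(\theta)=\log\nu_o(|\theta|,k(\theta))+3\log|\theta|+2 .$$

The corresponding stopping rule is

$$T_\gamma=\inf\{n\ge1:\ U_n(\theta)\ge L+p(\theta)\text{ for some }\theta\text{ rooted in }S\text{ with }\max\theta\le n\}. \tag{7}$$

Below, $c$ and $C$ are positive constants that may change from line to line. In Lemmas 1 and 2 and Theorem 1 they depend only on $a$, $b$ and $\Delta$. Elsewhere they may also depend on $G$, but never on $S$ or $\gamma$.

**Lemma 1.** *If $L\ge C$, then $E_\infty\{T_\gamma\}\ge\gamma$ and $J(T_\gamma)\le L+C\overline H(CL)$.*

**Lemma 2.** *If $L\ge C$ and $\gamma\ge L^7$, then every stopping rule with $E_\infty\{T\}\ge\gamma$ satisfies*
$$J(T)\ge L+\tfrac12\underline H(cL)-C\log L .$$

**Proof:** See Appendices B and C.

Together these give a bound that holds on every network.

**Theorem 1.** *Let $G$ be connected with degrees at most $\Delta$, and assume (2). If $L\ge C$ and $\gamma\ge L^7$, then*

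$$\tfrac12\underline H(cL)-C\log L\;\le\;J^*(\gamma)-L\;\le\;C\overline H(CL). \tag{8}$$

**Proof:** Combine Lemmas 1 and 2. ∎

It remains to evaluate $H_o$. Let $v_-(r)$ and $v_+(r)$ be the least and the greatest cardinality of a ball of radius $r$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large values of the argument.

**Lemma 3.** *Let $G$ be infinite. The following hold uniformly in $o\in V$.*

1. *If $\sum_r r/v_+(r)=\infty$, then $H_o(\ell)/\ell\to0$.*
2. *If $\sum_r r/v_-(r)<\infty$, then $H_o(\ell)\asymp\ell$.*
3. *If $v_-(r)\asymp v_+(r)\asymp r^2$, then $H_o(\ell)\asymp\ell\log\log\ell/\log\ell$.*
4. *If $v_+(r)\asymp r$ and all degrees are at least $3$, then $H_o(\ell)\asymp\sqrt\ell\log\ell$.*
5. *If $G=\mathbb Z$, then $H_o(\ell)\asymp\sqrt\ell$.*

**Proof:** See Appendix D.

We can now state the main result. For a vertex-transitive graph, write $v=v_-=v_+$.

**Theorem 2.** *Let $G$ be infinite, connected, locally finite and vertex-transitive, and assume (2). Let $\gamma\to\infty$, where $S$ may vary with $\gamma$ subject to $\gamma\ge L^7$. Then*

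$$\frac{J^*(\gamma)}{\log(N\gamma)}\to1\quad\Longleftrightarrow\quad\text{the simple random walk on }G\text{ is recurrent}.$$

*More precisely, exactly one of the following cases holds:*

$$J^*(\gamma)-L\;\asymp\;\begin{cases}\sqrt L,& G=\mathbb Z,\\[2pt] \sqrt L\,\log L,& v(r)\asymp r,\ G\ne\mathbb Z,\\[2pt] L\,\dfrac{\log\log L}{\log L},& v(r)\asymp r^2,\\[6pt] L,& G\text{ transient}.\end{cases} \tag{9}$$

*The rule $T_\gamma$ attains the stated order in every case.*

**Proof:** We use two theorems on such graphs, due to Gromov, Trofimov and Varopoulos; see [13, Section 5]. First, either $v(r)\asymp r^d$ for an integer $d\ge1$, or $v(r)/r^d\to\infty$ for every $d$. Second, $G$ is recurrent exactly when $v(r)\asymp r$ or $v(r)\asymp r^2$.

A transient $G$ therefore has $v(r)\ge cr^3$, and part 2 of Lemma 3 applies. The only graph of degree two in our class is $\mathbb Z$, so parts 3–5 cover all recurrent graphs. Each of the four rates changes by a bounded factor when its argument is multiplied by a constant, and each dominates $\log L$. Hence (9) follows from Lemmas 1 and 2. ∎

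*Remark:* The mechanism is visible in Appendix D. A sparse skeleton of old sensors can carry the fault to a large number of young ones. On a transitive graph, this allows a ball of radius $R$ to be filled with an average age of order $\sum_{r\le R}r/v(r)$. If that sum is bounded, a fixed fraction of the energy is carried by sensors of bounded age. Their uncertain onset times then cost the detector a fixed fraction of the evidence.

*Remark:* The same rates hold in finite systems. A history of weight at most $\ell$ lies within distance $\sqrt{2\ell}$ of its root. Hence, by Theorem 1, the torus $(\mathbb Z/n\mathbb Z)^d$ with $S=V$, $N=n^d$, $n\ge C\sqrt L$ and $\gamma\ge L^7$ has the same rate as $\mathbb Z^d$. Also, Lemma 3 requires no symmetry, so it applies to irregular meshes.

The rule (7) involves a combinatorial search. In low dimensions it can be replaced by a rule that stores one number per sensor. Put

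$$\Phi^x_0=0,\qquad\Phi^x_n=(1+\Phi^x_{n-1})\exp\big(u^x_n-u^x_{n-1}-\epsilon\big),$$

$$\hat T=\inf\Big\{n\ge1:\ \max_{o\in S}\sum_{x\in B(o,\rho)}\big[\log(1+\epsilon^2\Phi^x_n)-\epsilon\big]\ge L+\log2\Big\}. \tag{10}$$

Here $\Phi^x$ is a discounted Shiryaev–Roberts statistic, and the sum is of the mixture type used in [14], [15].

**Theorem 3.** *Assume (2), and suppose that $v_+(r)\le Cr^d$ for all $r\ge1$, where $d=1$ or $d=2$. Take $\epsilon=L^{-1/2}$ if $d=1$, and $\epsilon=1/\log L$ if $d=2$. There is a constant $C_0=C_0(a,b,\Delta)$ such that, with $\rho=C_0\sqrt L$ and $L$ large, $E_\infty\{\hat T\}\ge\gamma$ and*

$$J(\hat T)-L\le\begin{cases}C\sqrt L\log L,& d=1,\\ CL\log\log L/\log L,& d=2.\end{cases}$$

**Proof:** See Appendix E.

Thus $\hat T$ attains the order in (9) on every recurrent transitive network other than $\mathbb Z$. On $\mathbb Z$ its bound is larger by a factor $\log L$.

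## III. CONCLUSIONS AND FUTURE WORKS

Under (2), (3) and $\gamma\ge L^7$, the Kullback–Leibler cost of an unknown propagation pattern is controlled by the number of growth histories of the network. On infinite transitive networks this cost is of lower order precisely in the recurrent case. The plane is the borderline, with a relative cost of order $\log\log L/\log L$.

We have determined orders of magnitude and not the constants in (9). It remains open whether $J^*(\gamma)/L$ converges on transient networks, and whether a recursive rule attains the order $L$ there. Faults with several origins, and signals that violate (2), such as the linear feedback examples of [1], are also not covered.

## APPENDIX

### A. Preliminaries

A *region* $D$ is a finite union of sets $\{x\}\times(s,t]$. Let $K(D)$, $U(D)$ and $M(D)$ be the sums over $x$ of the integrals of $\mathbf 1_D(x,\cdot)$ against $dA^x$, $du^x$ and $\alpha^xdw^x$, respectively.

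Call $D$ *affected* by $\tau$ if $t>\tau_x$ for all $(x,t)\in D$. In that case $U(D)=M(D)+K(D)$ under $P_\tau$. If instead $t\le\tau_x$ throughout $D$, then $U(D)=M(D)-K(D)$.

The integral $M(D)$ has quadratic variation $2K(D)$, which is bounded by (2). So $\exp(\lambda M(D)-\lambda^2K(D))$ is the terminal value of a mean-one martingale for every real $\lambda$. This gives $E_\infty\{e^{U(D)}\}=1$. For an affected region, taking $\lambda=1$ and $\lambda=-1/2$ gives

$$E_\tau\{e^{U(D)}\mid\mathcal F_{\tilde\tau}\}\le e^{2\sup K(D)},\qquad E_\tau\{e^{-U(D)/2}\mid\mathcal F_{\tilde\tau}\}\le e^{-\inf K(D)/4}. \tag{11}$$

The supremum and the infimum are over paths. We also write $D_n(\theta)=\{(x,t):n-\theta(x)<t\le n\}$, so that $U_n(\theta)=U(D_n(\theta))$.

In a history, passing repeatedly to an older neighbor leads to the root. This has three consequences:

- The support is connected, and the root is the unique oldest site.
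- Keeping only the $k$ oldest sites, with ties broken arbitrarily, leaves a history.
- A site at distance $j$ from the root forces $|\theta|\ge j^2/2$.

Let $\kappa_o(\ell)$ be the largest size of a history rooted at $o$ with weight at most $\ell$. Write $\|\theta-\theta'\|=\sum_x|\theta(x)-\theta'(x)|$, and write $\theta'\sim\theta$ if the two supports intersect.

**Lemma 4.**

(a) *We have $\nu_o(\ell,k)\le(e^2\Delta\ell/k)^k$. Consequently, with $\kappa=\kappa_o(\ell)$,*
$$H_o(\ell)\le\kappa\log(e^2\Delta\ell/\kappa)+2\log\ell\le C\ell .$$

(b) *If $1\le k\le\kappa_o(\ell)$, then at least $2^k$ histories rooted at $o$ have size $k$ and weight at most $2\ell$. In particular, $H_o(2\ell)\ge\kappa_o(\ell)\log2$.*

(c) *There is $q=q(\Delta)\in(0,1)$ such that, for every history $\theta$,*
$$\sum_{\theta'\sim\theta}q^{\|\theta-\theta'\|}\le2e^{k(\theta)/8},$$
*where the sum is over histories with any root.*

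**Proof:** We begin with the usual exploration bound for lattice animals. Fix a finite nonempty set $F$, and consider the sets $F'\subset V\setminus F$ with $|F'|=j$ and $F\cup F'$ connected. Fix an ordering of $V$. Repeatedly take the first untested vertex outside $F$ that is adjacent to $F$ or to the part of $F'$ already found, and test whether it belongs to $F'$. At most $\Delta(|F|+j)$ tests are made. Exactly $j$ of them succeed, and the answers determine $F'$. So, for every $z>0$, the number of such sets is at most

$$\binom{\Delta(|F|+j)}{j}\le z^{-j}e^{z\Delta(|F|+j)}. \tag{12}$$

(a) Taking $F=\{o\}$ and $z=1/\Delta$ shows that there are at most $(e\Delta)^k$ possible supports. Each admits at most $\binom{\ell}{k}\le(e\ell/k)^k$ assignments of ages. The bound on $H_o$ follows because $k\log(e^2\Delta\ell/k)$ is increasing in $k$ on $(0,\ell]$.

(b) Keep the $k$ oldest sites of a history that attains $\kappa_o(\ell)$. On these sites replace $\theta$ by $2\theta-\xi$, where $\xi$ takes arbitrary values in $\{0,1\}$. Strict inequalities between ages are preserved, so this gives $2^k$ distinct histories.

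(c) Let $F$ be the support of $\theta$, and let $k=|F|$. The values of $\theta'$ on $F$ contribute a factor of at most $\big(\frac{1+q}{1-q}\big)^k$. Each site in the support of $\theta'$ outside $F$ contributes at most $q/(1-q)$. By (12) with $z=1/(16\Delta)$, the sum is at most

$$\Big(\frac{1+q}{1-q}\Big)^ke^{k/16}\sum_{j\ge0}\Big(\frac{16\Delta e^{1/16}q}{1-q}\Big)^j .$$

This is at most $2e^{k/8}$ when $q$ is small. ∎

### B. Proof of Lemma 1

*False alarms.* For each root,

$$\sum_\theta e^{-p(\theta)}\le e^{-2}\sum_{\ell\ge1}\ell\cdot\ell^{-3}<\tfrac12 .$$

Markov's inequality gives $P_\infty(T_\gamma=n)\le Ne^{-L}/2=1/(2\gamma)$ for every $n$. Hence

$$E_\infty\{T_\gamma\}\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)dt=\gamma. \tag{13}$$

*The old part of a cascade.* Fix a cascade $\tau$ with origin $o$, and write $T=T_\gamma$. Probabilities and expectations are under $P_\tau$ and conditional on $\mathcal F_{\tilde\tau}$. We work on $\{T>\tilde\tau\}$, since otherwise there is no delay.

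Choose an integer $r_0$ such that $b/r_0\le a/2$ and $r_0^{-1}\log(e^2\Delta r_0)\le a/8$. Define

$$\eta_n(x)=\begin{cases}n-\lceil\tau_x\rceil,&\text{if }\tau_x\le n-r_0,\\ 0,&\text{otherwise.}\end{cases}$$

By (3), $\eta_n$ is either zero or a history rooted at $o$. We set $p(0)=0$ and $U_n(0)=0$. Once $|\eta_n|$ is positive, it increases strictly with $n$.

Suppose that all nonzero ages of a history $\eta$ are at least $r_0$, and that $D_n(\eta)$ is affected. Then $k(\eta)\le|\eta|/r_0$, so (2) gives $K(D_n(\eta))\ge a|\eta|/2$. By (11),

$$P\{U_n(\eta)<y\}\le\exp\big(y/2-a|\eta|/8\big). \tag{14}$$

For such $\eta$, Lemma 4(a) also gives

$$p(\eta)\le a|\eta|/8+3\log|\eta|+2. \tag{15}$$

For an integer $n>\tilde\tau$, let

$$Q_n=\{(x,t):\tau_x<t\le n\}\setminus D_{n-1}(\eta_{n-1}).$$

By (3), every sensor with $\tau_x<n$ lies within distance $r_0+1$ of $o$ or of the support of $\eta_{n-1}$. There are therefore at most $C(1+k(\eta_{n-1}))$ such sensors. Each contributes to $Q_n$ at most two intervals, of length at most $r_0+1$. It follows that

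$$K(Q_n)\le C\big(1+k(\eta_{n-1})\big),\qquad K^\tau_n+|\eta_n|\le C\big(1+|\eta_{n-1}|\big). \tag{16}$$

Choose $C_1$ so that $L+3\log\ell+2\le a\ell/16$ whenever $L\ge1$ and $\ell\ge C_1L$. Let $n_*$ be the first $n$ with $|\eta_n|\ge C_1L$. The age of the origin alone shows that $n_*-\tilde\tau\le CL$.

*Delay after $n_*$.* On $\{T>n\}$ we have $U_n(\eta_n)<L+p(\eta_n)$. For $n\ge n_*$, (14) and (15) then give $P\{T>n\}\le e^{-a|\eta_n|/32}$. By (16),

$$E\{K^\tau_T-K^\tau_{T\wedge n_*}\}\le\sum_{n\ge n_*}C(1+|\eta_n|)\,e^{-a|\eta_n|/32}\le C. \tag{17}$$

*Delay up to $n_*$.* Put $\sigma=T\wedge n_*$. The rule has not stopped at time $\sigma-1$. Therefore

$$\log\Lambda^\tau_\sigma=U_{\sigma-1}(\eta_{\sigma-1})+U(Q_\sigma)\le L+\max_{n<n_*}p(\eta_n)+\max_{\tilde\tau<n\le n_*}U(Q_n).$$

By Jensen's inequality, (11) and (16), the last maximum has expectation at most

$$\log\sum_{\tilde\tau<n\le n_*}E\{e^{U(Q_n)}\}\le C\log L+C\kappa_o(C_1L).$$

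Identity (5) now yields

$$E\{K^\tau_{T\wedge n_*}\}\le L+\max_{n<n_*}p(\eta_n)+C\kappa_o(C_1L)+C\log L. \tag{18}$$

For $n<n_*$ we have $p(\eta_n)\le H_o(C_1L)+C\log L$. Lemma 4(b) bounds $\kappa_o(C_1L)$ by $CH_o(2C_1L)$. Finally, histories of size one show that $H_o(\ell)\ge\log\lfloor\ell\rfloor$. Adding (17) and (18) proves the lemma. ∎

### C. Proof of Lemma 2

Take $q$ from Lemma 4(c), and choose $g\ge1$ so that $e^{-(ag-b)/4}\le q$. Let $\ell=c_1L$, where $c_1>0$ is small in terms of $a$, $b$ and $\Delta$, and put $h=\underline H(\ell)$. By Lemma 4(a) we may take $c_1$ so small that $h\le L$ and $2g\ell\le L$. We may also assume that $J(T)\le2L$, since otherwise there is nothing to prove.

*A window with few false alarms.* We use an argument of Lai [16]. There is $s\ge0$ with $P_\infty(T>s)>0$ and

$$P_\infty(T\le s+L^2\mid T>s)\le L^2/\gamma. \tag{19}$$

Indeed, otherwise the numbers $P_\infty(T>jL^2)$, while positive, would decrease at each step by a factor smaller than $1-L^2/\gamma$. This would give $E_\infty\{T\}\le L^2\sum_{j\ge0}P_\infty(T>jL^2)<\gamma$.

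From now on all measures are conditioned on the event $\{T>s\}\in\mathcal F_s$. All cascades below start at or after $s$. Their likelihood ratios and the martingale properties after time $s$ are therefore unchanged, and their expected delays are at most $J(T)$.

*A family of cascades.* Let $k_0=\lceil h/\log2\rceil$. Let $\Theta$ be the set of histories rooted in $S$ with weight at most $2\ell$ and size at most $k_0$. We claim that

$$|\Theta|\ge Ne^h. \tag{20}$$

If $\kappa_o(\ell)\le k_0$, then all histories counted by $H_o(\ell)$ belong to $\Theta$. Otherwise Lemma 4(b) supplies $2^{k_0}\ge e^h$ members of $\Theta$ rooted at $o$. Histories with different roots are distinct, so (20) follows.

Put $t_0=s+2g\ell\le s+L$. To each $\theta\in\Theta$ associate the cascade with $\tau_x=t_0-g\theta(x)$ on the support of $\theta$, and $\tau_x=\infty$ elsewhere. Denote its law, likelihood ratio and energy by $P_\theta$, $\Lambda^\theta$ and $K^\theta$. Let $\bar\Lambda=|\Theta|^{-1}\sum_{\theta\in\Theta}\Lambda^\theta$.

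By a change of measure and (19),

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta\big(T\le s+L^2,\ \bar\Lambda_T\le\gamma L^{-3}\big)\le\gamma L^{-3}\cdot\frac{L^2}\gamma=\frac1L .$$

Fix a $\theta$ for which this probability is at most $1/L$. On $\{T>s+L^2\}$ the origin alone gives $K^\theta_T\ge a(L^2-L)-b$. By Markov's inequality, this event has $P_\theta$-probability at most $C/L$. Hence, with $P_\theta$-probability at least $1-C/L$,

$$T\le s+L^2\qquad\text{and}\qquad\bar\Lambda_T>\gamma L^{-3}. \tag{21}$$

*Comparing the mixture with the true likelihood.* Write $\bar\Lambda_t=\Xi_t+\Lambda^\theta_tY_t/|\Theta|$, where

$$\Xi_t=\frac1{|\Theta|}\sum_{\theta'\in\Theta,\ \theta'\not\sim\theta}\Lambda^{\theta'}_t,\qquad Y_t=\sum_{\theta'\in\Theta,\ \theta'\sim\theta}\frac{\Lambda^{\theta'}_t}{\Lambda^\theta_t}.$$

The processes $\Xi$, $Y$ and $\Lambda^\theta e^{-2K^\theta}$ are nonnegative $P_\theta$-martingales. For $\Xi$ this holds because its terms integrate only against sensors that never change under $P_\theta$.

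At time $s$ we have $\Xi_s\le1$. Since $\|\theta-\theta'\|\le4\ell$ on $\Theta$, Lemma 4(c) gives $Y_s\le e^{C\ell}$. By (2), $K^\theta_{t_0}\le2b(g+1)\ell$. The maximal inequality therefore shows that, with probability at least $1-3/L$,

$$\sup_{t\ge s}\Xi_t\le L,\qquad\sup_{s\le t\le t_0}\Lambda^\theta_tY_t\le L^2e^{C\ell}\le e^{L/2}. \tag{22}$$

The last inequality holds for $c_1$ small and $L$ large, and it fixes the choice of $c_1$.

We next bound $Y$ after $t_0$. Let $D$ and $D'$ be the regions affected up to time $t_0$ by the cascades of $\theta$ and $\theta'$. Under $P_\theta$,

$$\log\frac{\Lambda^{\theta'}_{t_0}}{\Lambda^\theta_{t_0}}=M(D'\setminus D)-M(D\setminus D')-K(D\triangle D').$$

The martingale part has quadratic variation $2K(D\triangle D')$. The region $D\triangle D'$ consists of $\|\theta-\theta'\|$ disjoint intervals of length $g$, so its energy is at least $(ag-b)\|\theta-\theta'\|$. As in (11),

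$$E_\theta\big\{(\Lambda^{\theta'}_{t_0}/\Lambda^\theta_{t_0})^{1/2}\big\}\le q^{\|\theta-\theta'\|}.$$

Subadditivity of the square root and Lemma 4(c) give $E_\theta\{\sqrt{Y_{t_0}}\}\le2e^{k_0/8}$. Since $\sqrt Y$ is a supermartingale, with probability at least $1-1/L$ we have

$$\sup_{t\ge t_0}Y_t\le4L^2e^{k_0/4}. \tag{23}$$

*Conclusion.* Suppose that (21), (22) and (23) all hold. For $s\le t\le t_0$, using $|\Theta|\ge N$ and $\gamma\ge L^7$,

$$\bar\Lambda_t\le L+e^{L/2}/N\le L+\sqrt\gamma<\gamma L^{-3}.$$

By (21), this forces $T>t_0$, so (23) applies at time $T$. Since $\Xi_T\le L\le\frac12\gamma L^{-3}$, we obtain

$$\Lambda^\theta_T\ge\frac{|\Theta|\,\gamma}{8L^5e^{k_0/4}}.$$

Now use (20) and $k_0/4\le h/2+1/4$. It follows that

$$\log\Lambda^\theta_T\ge\beta:=L+\tfrac12h-5\log L-3,$$

and $0\le\beta\le2L$ for large $L$.

Let $\sigma=T\wedge(s+L^2)$. We have shown that $\log\Lambda^\theta_\sigma\ge\beta$ with probability at least $1-C/L$. Moreover $P_\theta(\Lambda^\theta_\sigma\le y)\le y$ for all $y>0$, so the negative part of $\log\Lambda^\theta_\sigma$ has mean at most $1$. By (5),

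$$J(T)\ge E_\theta\{K^\theta_\sigma\}=E_\theta\{\log\Lambda^\theta_\sigma\}\ge\beta(1-C/L)-1\ge L+\tfrac12h-C\log L. \qquad∎$$

### D. Proof of Lemma 3

*Large histories are heavy.* This step also applies to finite graphs. Let $\theta$ have size $k$, and put $F_r=\{x:\theta(x)>r\}$, so that $|\theta|=\sum_{r\ge0}|F_r|$.

Fix $r\ge1$ with $v_+(2r)\le k/2$. The set $F_r$ is nonempty, because otherwise the support would lie within distance $r$ of the root. It is connected, and the support lies within distance $r$ of it.

Walk around a spanning tree of $F_r$ and mark every $r$th vertex. This produces at most $2|F_r|/r+1$ marks, and the balls of radius $2r$ about the marks cover the support. Hence $k\le(2|F_r|/r+1)\,v_+(2r)$. Solving for $|F_r|$ and summing over $r$ gives

$$|\theta|\ge\frac k4\sum_{r\ge1:\ v_+(2r)\le k/2}\frac r{v_+(2r)}. \tag{24}$$

In part 1, the series $\sum_r r/v_+(2r)$ also diverges, since $v_+$ is nondecreasing. Then (24) gives $\kappa_o(\ell)/\ell\to0$ uniformly in $o$, and Lemma 4(a) proves the claim.

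If $v_+(r)\le Cr$, then (24) gives $|\theta|\ge ck^2$ for large $k$. If $v_+(r)\le Cr^2$, it gives $|\theta|\ge ck\log k$. In these two cases, respectively,

$$\kappa_o(\ell)\le C\sqrt\ell,\qquad\kappa_o(\ell)\le C\ell/\log\ell. \tag{25}$$

Together with Lemma 4(a), this proves the upper bounds in parts 3 and 4.

*A light history covering a ball.* We use a hierarchy of nets, a device familiar from branched transport [17]. Let $R\ge1$ be an integer, let $B=B(o,R)$, and define $j_0$ by $2^{j_0-1}\le R<2^{j_0}$. Put $X_{-1}=B$ and $X_{j_0}=\{o\}$. For $0\le j<j_0$, let $X_j$ be a maximal subset of $B(o,R-2^j)$ whose points are more than $2^{j+1}$ apart.

The balls of radius $2^j$ about these points are disjoint and lie in $B$. Therefore

$$|X_j|\le|B|/v_-(2^j),\qquad0\le j<j_0. \tag{26}$$

Every point of $B$ is within distance $2^j$ of $B(o,R-2^j)$, and hence within distance $3\cdot2^j$ of $X_j$. The latter statement also holds for $j=j_0$.

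For $0\le j\le j_0$ and each $x\in X_{j-1}\setminus X_j$, choose a path $x=x_0,\dots,x_m\in X_j$ with $1\le m\le3\cdot2^j$. Offer the age $3\cdot2^j+i$ to $x_i$, for $0\le i<m$. We call these the offers of level $j$; all of them are smaller than $6\cdot2^j$. Offer the age $6\cdot2^{j_0}$ to $o$. Let $\theta(x)$ be the largest offer made to $x$, or zero if there is none.

By downward induction on $j$, every point of $X_j$ has age at least $6\cdot2^j$. Now let $x\ne o$ receive its largest offer as the vertex $x_i$ of some path. The next vertex $x_{i+1}$ is strictly older, either by its own offer or because it lies in $X_j$. Thus $\theta$ is a history rooted at $o$, and its support contains $B$.

Since $G$ is infinite, $|B|\ge R$. Also

$$\frac{4^j}{v_-(2^j)}\le4\sum_{2^{j-1}<r\le2^j}\frac r{v_-(r)}.$$

Summing all offers and using (26), we obtain

$$|\theta|\le6\cdot2^{j_0}+18\sum_{j=0}^{j_0}4^j|X_{j-1}|\le C|B|\sum_{r=1}^R\frac r{v_-(r)}. \tag{27}$$

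*Part 2.* Here (27) gives $|\theta|\le C|B(o,R)|$, while $k(\theta)\ge|B(o,R)|$. Consecutive balls differ in cardinality by a factor of at most $\Delta+1$. Hence $\kappa_o(\ell)\ge c\ell$ for all large $\ell$. Lemma 4(b) gives the lower bound, and Lemma 4(a) gives the upper bound.

*Lower bound in part 3.* Now $|B|\asymp R^2$, and (27) gives $|\theta|\le CR^2\log R$. By (26), $k(\theta)\le C|B|$. For $i\ge0$, the number of sites of age at least $6\cdot2^i$ is at most

$$1+\sum_{j=i+1}^{j_0}3\cdot2^j|X_{j-1}|\le1+C2^{-i}|B| .$$

So there is a constant integer $r_1$ such that, for large $R$, at least $|B|/2$ sites have ages in $[1,r_1]$.

Let $m=\lceil\log R\rceil$. At each site with age in $[1,r_1]$, replace $\theta(x)$ by $m(\theta(x)-1)+\xi_x$, with $\xi_x\in\{1,\dots,m\}$ arbitrary. At the remaining sites of the support, add $mr_1$ to the age. Strict inequalities between ages are preserved. We obtain at least $m^{|B|/2}$ histories, each of weight at most

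$$|\theta|+mr_1k(\theta)\le CR^2\log R .$$

Hence $H_o(CR^2\log R)\ge cR^2\log\log R$ for all large $R$. The stated bound follows because $H_o$ is nondecreasing.

*Lower bound in part 4.* Take a geodesic $o=x_0,\dots,x_k$, and give $x_i$ the age $2k+1-i$. A geodesic has no chords, so each interior vertex has a neighbor off the geodesic. Each such neighbor is adjacent to at most three of the $x_i$. We can therefore choose $\lceil(k-1)/3\rceil$ of these neighbors and give them arbitrary ages in $\{1,\dots,k\}$. This shows that $H_o(Ck^2)\ge\frac{k-1}3\log k$.

*Part 5.* A path with ages $k,k-1,\dots,1$ shows that $\kappa_o(\ell)\ge c\sqrt\ell$, and Lemma 4(b) gives the lower bound. On $\mathbb Z$ the ages decrease away from the root. A history is therefore determined by the age of its root and by two partitions of integers not exceeding $\ell$. An integer $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions [18, Chapter 14], which gives the upper bound. ∎

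### E. Proof of Theorem 3

Solving the recursion gives

$$\Phi^x_n=\sum_{j=1}^n\exp\big(u^x_n-u^x_{n-j}-\epsilon j\big).$$

Expand the product of the factors $1+\epsilon^2\Phi^x_n$ over $x\in B(o,\rho)$. Each term is a constant times $e^{U(D)}$ for some region $D$, and $E_\infty\{e^{U(D)}\}=1$ whatever the coupling. Hence

$$E_\infty\Big\{\prod_{x\in B(o,\rho)}(1+\epsilon^2\Phi^x_n)\Big\}\le\Big(1+\frac{\epsilon^2}{e^\epsilon-1}\Big)^{|B(o,\rho)|}\le e^{\epsilon|B(o,\rho)|}.$$

It follows that $P_\infty(\hat T=n)\le1/(2\gamma)$, and $E_\infty\{\hat T\}\ge\gamma$ as in (13).

Now keep a single term of the expansion. Let $\theta$ be a history rooted at $o\in S$, supported in $B(o,\rho)$, with $\max\theta\le n$. Then $\hat T\le n$ whenever $U_n(\theta)\ge L+\hat p(\theta)$, where

$$\hat p(\theta)=\log2+\epsilon|B(o,\rho)|+\epsilon|\theta|+2k(\theta)\log(1/\epsilon).$$

Fix a cascade, and use the notation and conventions of Appendix B. By (16), $|\eta_n|\le C_2L$ for all $n\le n_*$, with $C_2=C_2(a,b,\Delta)$. Take $C_0=\sqrt{2C_2}$. These histories are then supported in $B(o,\rho)$.

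Write $\psi=\sqrt L\log L$ if $d=1$, and $\psi=L\log\log L/\log L$ if $d=2$. The growth assumption and (25) give

$$\kappa_o(C_2L)\le C\psi,\qquad\hat p(\eta_n)\le C\psi\quad(n\le n_*).$$

The derivation of (18) used only that the rule is integer-valued and stops once $U_n(\eta_n)$ reaches $L$ plus the penalty, for $n<n_*$. It therefore applies to $\hat T$ with $\hat p$ in place of $p$, and yields

$$E\{K^\tau_{\hat T\wedge n_*}\}\le L+C\psi .$$

For $n\ge n_*$, let $\eta'_n$ be the restriction of $\eta_n$ to the support of $\eta_{n_*}$. This is a history supported in $B(o,\rho)$, with all nonzero ages at least $r_0$ and weight at least $C_1L+n-n_*$. For large $L$,

$$\hat p(\eta'_n)\le C\psi+\epsilon|\eta'_n|\le a|\eta'_n|/8 .$$

By (14) and the choice of $C_1$,

$$P\{\hat T>n\}\le e^{-a(C_1L+n-n_*)/32}.$$

Finally, (2), (3) and the growth assumption give $K^\tau_{n+1}\le C(L+n-n_*)^3$. Summing over $n\ge n_*$ shows that $E\{K^\tau_{\hat T}-K^\tau_{\hat T\wedge n_*}\}\le C$. Hence $J(\hat T)\le L+C\psi$. ∎
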